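\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nxt}{\mathrm{next}}

\title{Learning-Augmented Search at Every Level of the Memory Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the learned treap of Lin, Luo and Woodruff, a search for the key of predicted rank $r$ meets only keys of rank at most $r$, so popular keys can be served entirely from a cache. A B-tree lacks this property, but needs far fewer block transfers for the other keys. We obtain both benefits without knowing the cache size $M$ or the block size $B$. Assume $B\ge\log n$ and $M\ge CB$ for an absolute constant $C$. We give a deterministic, dynamic, linear-space ordered dictionary in which a query of rank $r$ costs \emph{no} amortized transfers if $r\le M/C$, and $O(1+\log_B(Cr/M))$ otherwise, apart from a one-time cost of $O(M/B+\log n)$. The rank is the predicted rank on the first access to a key and the working-set number afterwards. On long sequences of independent queries from any distribution, this matches, up to constant factors in cost and cache size, every comparison-based online algorithm that knows the distribution, $M$ and $B$. We also show that adapting to the queries is necessary. A read-only comparison-based structure that is built from a perfect ranking and keeps the popular keys compactly loses a factor $\Omega(\log B)$ when $n\ge MB$.
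\end{abstract}

\section{Introduction}

Lin, Luo and Woodruff~\cite{llw} use predicted frequency ranks as the priorities of a treap. When the ranks are in random order, the key of rank $r$ has expected depth $O(\log r)$. Later work removed the assumption on the order and obtained similar bounds, with logarithms to base $B$, for B-trees~\cite{chen}.

In a large index, the main benefit of a skewed workload is that popular keys can stay in fast memory. A bound such as $O(\log_B r)$ does not capture this, since it charges every search as though the cache were empty. For a cache of $M$ words and blocks of $B$ words, the natural target is
\begin{equation}\label{eq:phi}
\varphi_M(r)=\begin{cases}0 & r\le M,\\ 1+\log_B(r/M) & r>M.\end{cases}
\end{equation}
If $M$ is known, one can set aside a tree for the top $\Theta(M)$ keys. A machine, however, has several caches of very different sizes. We ask whether one structure can meet the target at all of them.

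The standard structures fail in opposite ways. Take $M=B^2$ and $n=B^3$, with ranks in random order. If the queries are uniform on the top $M/100$ keys, then a B-tree misses on most of them, because these keys are scattered over far more than $M/B$ blocks. A learned treap stored in rank order eventually stops missing. If the queries are uniform on all keys, then the B-tree makes $O(1)$ transfers per query and the treap makes $\Omega(\log n)$. The same ranking is correct for both workloads.

Our contributions are as follows. Throughout, $C$ is an absolute constant.
\begin{itemize}
\item We give a deterministic cache-oblivious dictionary with amortized cost $O(\varphi_{M/C}(\rho))$ per query, plus $O(M/B+\log n)$ once, whenever $B\ge\log n$ and $M\ge CB$ (Theorem~\ref{thm:main}). Here $\rho$ is the predicted rank on a first access and the working-set number on later accesses. It supports predecessor, successor, order-statistic and range-sum queries. Insertions and deletions are charged as rank $n$. The key order and the operation sequence are arbitrary.
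\item We show that this is optimal for \emph{every} distribution of independent queries, among comparison-based online algorithms, up to constant factors in cost and cache size and an additive term independent of the number of queries (Theorem~\ref{thm:opt}). Errors of the oracle affect only the additive term.
\item For exact-match lookups, a hashed version makes $O(1)$ expected amortized transfers when $\rho>M/C$ and none otherwise, again up to a one-time cost. This needs only $M\ge C(B+\log n)$ (Theorem~\ref{thm:hash}).
\item We prove that no read-only structure built from a ranking has these guarantees. If it serves the top $s$ keys from $O(s/B)$ blocks for every $s\ge B$, then a uniformly random query costs $\Omega(\log(n/M))-O(1)$ transfers in the comparison model. With arbitrary computation on $w$-bit words, and $B$ at least a large multiple of $w$, it costs $\Omega(\log(n/M)/\log w)-O(1)$ (Theorem~\ref{thm:lower}).
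\end{itemize}

\subsection{Motivation for Adaptive Layers}

Consider storing the top $2^j$ keys in a separate tree for each $j$. Trying these layers in increasing order keeps a popular key within a small part of memory, but an unpopular key pays for $\log(n/M)$ uncached layers. Skipping layers helps the unpopular keys. However, $M$ may lie inside a skipped range, and then keys that would fit in the cache are looked up in a layer that does not.

We let the traffic decide which sizes to use. The guarantee we need is that, for every $s$ simultaneously, the number of operations on trees larger than $s$ is at most a constant times the number of requests of rank $\Omega(s)$. This statement mentions no hardware parameter, and it implies a bound for every monotone cost function. We prove it for the predicted order using $O(\log n)$ counters, and for the recency order using a rule that moves the boundaries between layers one step at a time.

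\subsection{Related Work}

Chen, Cao, Stepin and Chen~\cite{chen} give learning-augmented B-trees with access cost $O(\log_B(1/q))$ for a key of predicted weight $q$, as well as working-set bounds. Zeynali, Kamali and Hajiesmaili~\cite{zkh} combine static optimality with logarithmic cost under arbitrary predictions.

The closest earlier results are the cache-oblivious working-set dictionaries of Brodal, Kejlberg-Rasmussen and Truelsen~\cite{bkt} and of Brodal and Kejlberg-Rasmussen~\cite{bk}. They search for a key of working-set number $\rho$ in $O(\log_B\rho)$ transfers. Their structures are implicit and have worst-case bounds, which ours does not. None of these bounds improves with $M$. Like Iacono's structure~\cite{iacono}, the two dictionaries divide the keys by recency into groups of doubly exponential sizes. We borrow the division by recency from~\cite{iacono} and the use of intervals for predecessor queries from~\cite{bk}. Our contribution is the choice of the sizes.

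Aggarwal, Alpern, Chandra and Snir~\cite{aacs} analyze LRU between the successive levels of a hierarchical memory, and Thite~\cite{thite} constructs optimal search trees for a given distribution and a given hierarchy. That model has no blocks. Separate trees for hot and cold records are used in database systems with a known memory budget~\cite{twotree}. The cache-oblivious model is due to Frigo et al.~\cite{flpr}. Our counter scheme combines doubling~\cite{doubling} with multiplicative weights~\cite{ahk}. Moving a boundary gradually in response to requests is familiar from the ARC caching policy~\cite{arc}.

\section{Preliminaries}

Logarithms are to base $2$ unless indicated. The dictionary never holds more than $n\ge4$ keys, including a sentinel $-\infty$.

\textbf{Cache Model:} Memory is divided into blocks of $B$ words, and a word holds a key, a pointer or a number. The cache holds $M/B$ blocks and starts empty. We count block transfers under optimal replacement, so an upper bound may use any replacement strategy. LRU with a cache of size $2M$ makes at most twice as many transfers~\cite{st}. Our algorithms do not know $M$ or $B$. We do not count the construction of the initial structure.

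\textbf{Items and Operations:} Each key $x$ has a numerical value $v_x$. Its \emph{item} consists of $x$, its successor $\nxt(x)$, $O(1)$ words of data, and the pair $\pi(x)=\sum_{y\le x}(1,v_y)$. We call the first coordinate of $\pi(x)$ the \emph{index} of $x$. A \emph{query} asks for the item with $x\le z<\nxt(x)$ for a given $z$, or for the item with a given index. Range counts and range sums take two queries. An \emph{update} inserts or deletes a key. A query \emph{touches} the item it returns. An update touches, one after the other, the two items whose intervals it creates, changes or destroys.

\textbf{Oracle and Effective Rank:} The oracle gives the initial items distinct predicted ranks $\hat r(x)=1,2,\dots$. The \emph{effective rank} $\rho_t$ of operation $t$ is defined as follows.
\begin{itemize}
\item For a query to an item $x$ that was never touched, $\rho_t=\hat r(x)$.
\item For any other query, $\rho_t$ is the working-set number: one plus the number of distinct items touched since $x$ was last touched, capped at $n$.
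\item For an update, $\rho_t=n$.
\end{itemize}

\textbf{Domination:} Let $(\sigma_u)$ and $(\rho_t)$ be finite sequences of positive integers. We say that $\sigma$ is \emph{dominated} by $\rho$ \emph{with slack $d$} if, for absolute integer constants $a$ and $c$,
\begin{equation}\label{eq:dom}
\#\{u:\sigma_u>s\}\le a\cdot\#\{t:c\rho_t>s\}+d\qquad\text{for all integers }s\ge0 .
\end{equation}
The slack is zero unless stated. Inequality~\eqref{eq:dom} extends to real $s\ge0$ by rounding down, so domination is transitive.

\begin{lemma}\label{lem:dom}
If \eqref{eq:dom} holds and $g$ is nondecreasing with $g(0)=0$, then $\sum_u g(\sigma_u)\le a\sum_t g(c\rho_t)+d\,g(\max_u\sigma_u)$.
\end{lemma}
\begin{proof}
Multiply \eqref{eq:dom} by $g(s+1)-g(s)$ and sum over $0\le s<\max_u\sigma_u$.
\end{proof}

We use the following standard tools.

\begin{fact}[\cite{ikr,bdf,bdiw}]\label{fact:veb}
Store a complete binary tree with $P$ leaves and $O(1)$ words per node in van Emde Boas order, and let $B\ge2$.
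\begin{enumerate}
\item[(a)] Every downward path of $h$ nodes meets $O(1+h/\log B)$ blocks.
\item[(b)] A sorted sequence of at most $P/2$ entries, initially evenly spread, can be kept in the leaves under insertions, each of which rewrites an interval of leaves. Rewriting these leaves and recomputing their ancestors from their children takes $O(1+\log_BP+(\log^2P)/B)$ amortized transfers, using $O(1)$ blocks of cache.
\end{enumerate}
\end{fact}

\section{Learning-Augmented Search in a Memory Hierarchy}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic, comparison-based, cache-oblivious dictionary of $O(n)$ words with the following property. For every oracle, every operation sequence, every $B\ge\log n$ and every $M\ge CB$, the number of transfers is
\[
O\Big(\sum_t\varphi_{M/C}(\rho_t)+M/B+\log n\Big).
\]
The number of key comparisons is $O\big(\sum_t(1+\log\rho_t)+\log n\log\log n\big)$.
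\end{theorem}

The dictionary has two parts. The \emph{layers} hold the initial items, grouped by predicted rank. The \emph{segments} hold the touched items, grouped by recency. Both are built from search trees of fixed capacity, which we call tables.

\subsection{Tables}

A \emph{table} of capacity $\kappa$, a power of two, stores at most $\kappa$ items. A \emph{table operation} is a predecessor search by key or by index, an insertion, a deletion, or the addition of a given pair to $\pi(x)$ for all stored $x$ above a given key. The next lemma is the usual cache-oblivious B-tree with indirection~\cite{bdf,bdiw}, analyzed with its top levels in cache.

\begin{lemma}\label{lem:table}
A table can be stored in $O(\kappa)$ consecutive words and initialized with $O(\kappa)$ memory accesses, and each operation takes $O(1+\log\kappa)$ comparisons. For every $\mu>0$ and $B\ge2$ there is a fixed set of at most $\mu/B$ blocks such that, with these cached and $O(1)$ further blocks available, an operation costs
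\[
O\big(1+\log_B(1+\kappa/\mu)+(\log\kappa)/B\big)
\]
amortized transfers.
\end{lemma}
\begin{proof}
Let $\lambda=1+\log\kappa$. We cut the sorted items into buckets, each stored in a slot with room for $2\lambda$ items. A full bucket is split in half. Buckets are never merged, but after $\kappa$ insertions we rebuild the table with $\lambda$ items in every bucket except possibly the last. This takes $O(\kappa)$ accesses and keeps the number of buckets at most $2\kappa/\lambda+1$.

Each item stores the difference between its $\pi$ and that of the preceding item in the table. The bucket separators, with pointers to the buckets, are kept in the leaves of the tree of Fact~\ref{fact:veb}. A node stores the smallest separator, the number of items, and the sum of the differences below it. These fields let us search by key or index, find neighboring items, and recover $\pi$. An operation changes at most two differences. Apart from splits and rebuilding, it therefore uses $O(1)$ buckets and $O(1)$ root-to-leaf paths.

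Scanning a bucket costs $O(1+\lambda/B)$. Each split follows $\lambda$ insertions into its bucket, so splits cost $O(1+\lambda/B)$ per operation by Fact~\ref{fact:veb}(b). Finally, cache as many complete top levels of the tree as fit in $\mu/B$ blocks. A node meets $O(1)$ blocks, so at most $\log(1+\kappa B/\mu)+O(1)$ levels remain. Fact~\ref{fact:veb}(a) gives the bound for the paths.
\end{proof}

\subsection{Searching by Predicted Rank}\label{sec:layers}

Let $L=\lceil\log n\rceil$. For $0\le j\le L$, \emph{layer} $j$ is a table of capacity $2^j$ holding the initial items with $\hat r(x)\le2^j$. The layers are never modified. The \emph{class} of $x$ is $\lceil\log\hat r(x)\rceil$, the first layer that contains it, and it is stored with every copy of $x$.

We keep integer counters $D_0,\dots,D_L$, initially zero, and write
\[
y_m=2^{D_m/32},\qquad Y_j=\sum_{m\le j}y_m .
\]
One can think of $y_m$ as the current price of using a layer numbered $m$ or higher. Let $Z_0\le\dots\le Z_L$ satisfy $Y_j/2\le Z_j\le Y_j$. Floating-point summation with $\log L+O(1)$ bits of precision, rounding down, gives such numbers. Layer $j$ is \emph{active} if $j=L$ or $\lfloor\log Z_{j+1}\rfloor>\lfloor\log Z_j\rfloor$. A search does the following.
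\begin{enumerate}
\item Probe the active layers in increasing order until the item is found. Let $c$ be its class.
\item For each $m$, add to $D_m$ the number $k_m$ of probed layers numbered at least $m$.
\item Subtract $32$ from each of $D_0,\dots,D_c$.
\end{enumerate}

\begin{lemma}\label{lem:layers}
For any sequence of searches, the capacities of the probed layers are dominated by the predicted ranks of the items found, with slack $O(\log\log n)$.
\end{lemma}
\begin{proof}
We show that $\sum_my_m$ never increases. Consider a search of class $c$, with all quantities taken before it. The last layer probed is the first active layer $j\ge c$, so $\lfloor\log Z_j\rfloor=\lfloor\log Z_c\rfloor$. If $k_m=k\ge1$, then $\lfloor\log Z_m\rfloor\le\lfloor\log Z_c\rfloor-(k-1)$, and hence
\[
Y_m\le2Z_m\le2^{3-k}Z_c\le2^{3-k}Y_c .
\]
Applying this to the largest such $m$ shows that the indices with $k_m=k$ have total weight at most $2^{3-k}Y_c$. With $q=2^{1/32}<1.022$, Step 2 raises the total weight by at most
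\[
\sum_{k\ge1}2^{3-k}(q^k-1)Y_c=\frac{16(q-1)}{2-q}\,Y_c\le\frac{Y_c}{2}.
\]
Step 3 halves $y_0,\dots,y_c$, which lowers the total by at least $Y_c/2$.

The total starts at $L+1$, so $D_m\le32\log(L+1)$ at all times. By Steps 2 and 3, this says that
\[
\#\{\text{probes of layers}\ge m\}\le32\cdot\#\{\text{searches of class}\ge m\}+32\log(L+1).
\]
Given $s$, take the least $m$ with $2^m>s$. If $m>L$ there is nothing to prove. Otherwise every item of class at least $m$ has $2\hat r(x)>s$, and \eqref{eq:dom} follows.
\end{proof}

\subsection{Searching by Recency}\label{sec:segments}

The layers cannot follow a changing workload or recover from a bad oracle. For this we keep the touched items in a move-to-front list, initially empty. When the list has length $\ell$, there are three \emph{list operations}. A \emph{hit} moves the item at position $r$ to the front and has rank $r$. An \emph{addition} puts a new item at the front and has rank $\ell+1$. A \emph{removal} deletes an item and has rank $\ell$.

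We cut the list at boundaries $0=b_0<b_1<\dots<b_k=\ell$. \emph{Segment} $i$ consists of positions $b_{i-1}+1,\dots,b_i$. The boundaries move by the following rule.
\begin{itemize}
\item A hit in segment $i$ \emph{visits} segments $1,\dots,i$. It decreases $b_1,\dots,b_{i-2}$ by one. It increases $b_{i-1}$ by one, provided that $2(b_{i-1}+1)\le b_i$.
\item An addition visits all segments. It decreases $b_1,\dots,b_{k-1}$ by one and increases $b_k$ by one.
\item A removal visits all segments. It decreases $b_1,\dots,b_k$ by one.
\end{itemize}
A boundary that falls to zero is discarded, and increasing $b_0$ means creating a new boundary at $1$. Every case preserves $b_i\ge2b_{i-1}$ for all $i$. The \emph{scale} of a visit to segment $i$ is the value of $b_i$ before the operation.

Informally, a segment that searches keep passing through shrinks away, and a segment that keeps being hit grows a smaller one in front of it.

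\begin{lemma}\label{lem:visits}
For any sequence of list operations, the scales of the visits are dominated by the ranks of the operations, with $a=7$ and $c=2$.
\end{lemma}
\begin{proof}
Fix an integer $s\ge0$. Call an operation \emph{far} if its rank exceeds $s$ and \emph{near} otherwise, and let $F$ be the number of far operations. We show that at most $7F$ visits have scale at least $2s$. Taking $s=\lceil s'/2\rceil$ then gives \eqref{eq:dom} at any threshold $s'$.

\emph{Far operations.} Let $\Psi=\sum_i\max(b_i-s,0)$, which starts at zero. An operation increases at most one boundary, and that boundary was smaller than the rank of the operation. So $\Psi$ rises only in far operations, and by at most one each time. Boundaries above $s$ are therefore decreased at most $F$ times in total. In any operation, all but at most two of the visited segments have their upper boundary decreased. Hence far operations make at most $3F$ visits of scale above $s$. This completes the case $s=0$, so assume $s\ge1$.

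\emph{Near operations.} A near operation makes a visit of scale at least $2s$ only if it is a hit in a segment $i$ with $b_{i-1}<s$ and $b_i\ge2s$, and then it makes exactly one. Call such a hit \emph{wasteful}. For each integer $\sigma\in[s,2s)$, let $\beta_\sigma$ be the largest boundary that is at most $\sigma$, and put
\[
\Theta_\sigma=\min(\sigma,\ell)-\beta_\sigma\in[0,2s),\qquad \Theta=\sum_{\sigma=s}^{2s-1}\Theta_\sigma .
\]
Initially $\Theta=0$. We consider each kind of operation.
\begin{itemize}
\item A near addition or removal has $\ell\le s$ before and after, so $\Theta$ stays zero.
\item A near hit in segment $i$ leaves $\ell$ and $b_i,b_{i+1},\dots$ unchanged. The boundary $b_{i-1}$ does not decrease and stays at most $s$. So no $\beta_\sigma$ decreases.
\item If the hit is wasteful, then $\beta_\sigma=b_{i-1}$ for every $\sigma$. Since $2(b_{i-1}+1)\le2s\le b_i$, this boundary increases, and $\Theta$ falls by $s$.
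\item In a far operation, a boundary moves from $\sigma$ to $\sigma+1$ for at most one $\sigma$, and that $\Theta_\sigma$ rises by at most $2s$. For every other $\sigma$, $\beta_\sigma$ falls by at most one and $\min(\sigma,\ell)$ rises by at most one. So $\Theta$ rises by at most $4s$.
\end{itemize}
As $\Theta\ge0$, there are at most $4F$ wasteful hits.
\end{proof}

We store each segment in a table. The table also has an array of $\kappa$ cells that holds the keys of the segment as a doubly linked list in recency order, and each item points to its cell. This adds $O(1)$ memory accesses per table operation.

A segment with upper boundary $b$ is given a table of capacity $\kappa$ with $2b\le\kappa<4b$. It moves to a new table, chosen in the same way, as soon as $b\ge\kappa$ or $0<b\le\kappa/8$. Since the boundaries at least double, only $O(1)$ tables of each capacity are in use at any time.

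\begin{lemma}\label{lem:segments}
The list operations can be carried out by table operations whose capacities are dominated by the ranks of the list operations. This remains true if each visit performs $O(1)$ further operations on the visited table.
\end{lemma}
\begin{proof}
A list operation changes only the visited segments, and possibly creates a segment with one item. A visited segment gains or loses $O(1)$ items. Apart from the requested item, the departing items lie within $O(1)$ positions of the ends of their segments, so the linked lists locate them. We extract them into a scratch area of $O(\log n)$ words and insert them where they belong. A visit of scale $b$ thus takes $O(1)$ operations on a table of capacity at most $8b$.

Moving out of a table of capacity $\kappa$ takes $O(\kappa)$ operations on tables of capacity at most $2\kappa$, where we count initialization as $O(\kappa)$ operations. Since the segment received that table, its boundary has changed by at least $\kappa/8$. So it has had at least $\kappa/8$ visits, each of scale above $\kappa/8$, and we charge the move to them. In total, each visit is charged $O(1)$ operations of capacity at most $16$ times its scale. Lemma~\ref{lem:visits} completes the proof.
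\end{proof}

\subsection{Dictionary Operations}

\textbf{Access:} Given $z$, we search the segments in order for an item with $x\le z<\nxt(x)$. If we find one, we perform a hit. Otherwise $z$ lies in the interval of an untouched item. That interval has never changed, so we find the item in the layers and add it to the list.

\textbf{Insertion and Deletion:} To insert $z$, we access the item whose interval contains $z$, split the interval, and add the new item. To delete $z$, we access its item and the preceding one, merge their intervals, and remove the item of $z$. The final addition or removal visits every segment. During these visits we add $\pm(1,v_z)$ to $\pi$ for all items above $z$.

\textbf{Range Queries and Order Statistics:} The layers hold only the initial value $\pi_0(x)$, which we must correct on a first touch. To do so, we attach a tag $\tau(x)$ to the field $\nxt(x)$, initially $\tau(x)=\pi_0(x)$. Whenever an update copies a $\nxt$ field from one item to another, it copies the tag as well. Thus, if $\nxt(y)$ is untouched, then $\tau(y)$ is the sum of $(1,v)$ over the initial keys below $\nxt(y)$.

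Let $x$ be untouched, and let $y$ be the closest touched item before it. The failed searches in the segments reveal $y$. Every past update lies in the interval of some touched item, so none lies between $\nxt(y)$ and $x$. Therefore
\[
\pi(x)=\pi_0(x)+\pi(y)-\tau(y).
\]
If $y$ does not exist, then $\pi(x)=\pi_0(x)$. A query by index works in the same way. If no segment has the index, the failed searches reveal $y$, and the same formula converts the index to an initial index, which we look up in the layers.

\subsection{Counting Transfers}

\begin{lemma}\label{lem:all}
The capacities of all table operations are dominated by the effective ranks $(\rho_t)$, with slack $O(\log\log n)$.
\end{lemma}
\begin{proof}
The layers are searched only on first touches. Each operation $t$ makes at most two of these, and their predicted ranks are at most $\rho_t$. So Lemma~\ref{lem:layers} covers the layers.

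By Lemma~\ref{lem:segments}, it remains to show that the ranks of the list operations are dominated by $(\rho_t)$. These ranks are at most $n$, so fix $s<n$ and let $F=\#\{t:\rho_t>s\}$. Updates cause $O(F)$ list operations. A hit caused by query $t$ has rank at most $\rho_t$, so at most $F$ such hits have rank above $s$.

Finally, consider the additions. At most $s$ of them come from queries with $\rho_t\le s$, because such queries have distinct predicted ranks. Every other operation causes at most two. So there are at most $s+2F$ additions. The first $s$ additions have rank at most $s$, which leaves at most $2F$ of larger rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Memory begins with $O(\log n)$ words for the counters, the boundaries, the table addresses and the scratch area. Regions $0,1,2,\dots$ follow in order. Region $j$ has $\Theta(2^j)$ words and holds $O(1)$ slots for tables of capacity $2^j$, one of which is for layer $j$. All capacities are $O(n)$, so the space is $O(n)$.

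Now fix $M$ and $B$. Let $m$ be the largest integer for which the memory up to the end of region $m$ has at most $M/4$ words. Since $M\ge C\log n$, we have $2^m=\Theta(M)$ when $C$ is large. Keep this prefix in cache. For each slot in a region $j>m$, also keep the blocks given by Lemma~\ref{lem:table} for $\mu=\gamma M/(j-m)^2$. For a small constant $\gamma$, these take at most $M/4$ words in total. Since $M\ge CB$, enough blocks remain for working space. Loading the fixed blocks costs $O(M/B)$.

Operations on tables of capacity at most $2^m$ are now free. For capacity $\kappa=2^j>2^m$, we have $\kappa/\mu=O(4^{j-m})$ and $(\log\kappa)/B=O(1)$. So the amortized cost is
\[
O\big(1+(j-m)/\log B\big)=O\big(\varphi_{2^m}(\kappa)\big).
\]
Apply Lemmas~\ref{lem:all} and~\ref{lem:dom} with $g=\varphi_{2^m}$. For large $C$ we have $\varphi_{2^m}(c\rho)=\varphi_{2^m/c}(\rho)\le\varphi_{M/C}(\rho)$. The slack contributes $O((1+\log_Bn)\log\log n)=O(\log n)$. Taking $g(\kappa)=1+\log\kappa$ for $\kappa\ge1$ instead gives the bound on comparisons.
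\end{proof}

\subsection{Noisy and Adversarial Oracles}

\begin{corollary}\label{cor:rank}
Under the assumptions of Theorem~\ref{thm:main}, consider a sequence of queries, without updates, that return $x_1,\dots,x_T$. For every ranking $r$ of the items, the number of transfers is
\[
O\Big(\sum_{t=1}^T\varphi_{M/(2C)}(r(x_t))+\sum_{x\in\{x_1,\dots,x_T\}}\varphi_{M/C}(\hat r(x))+M/B+\log n\Big).
\]
\end{corollary}
\begin{proof}
The second sum pays for first touches. For the other queries we use a standard argument about LRU~\cite{st}. Let $S$ be the top $s$ items of $r$, and let $F$ be the number of queries outside $S$. If a repeated query to $x\in S$ has $\rho_t>2s$, then more than $s$ queries outside $S$ occurred since the previous query to $x$. A query outside $S$ lies in at most $s$ such time intervals, one for each $x\in S$. So there are at most $F$ such repeated queries to $S$, and at most $2F$ repeated queries in all have $\rho_t>2s$. Taking $s=\lfloor s'/2\rfloor$ gives \eqref{eq:dom} at threshold $s'$ with $a=c=2$. Now apply Lemma~\ref{lem:dom}.
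\end{proof}

If the oracle is perfect, so that $\hat r=r$, the first sum absorbs the second. A noisy oracle in the sense of~\cite{llw} has $\hat r\le\varepsilon r+\delta$ for constants $\varepsilon,\delta\ge1$. The same then holds with $2C$ replaced by $(\varepsilon+\delta)C$. For an arbitrary oracle, the second sum is $O(n(1+\log_Bn))$, however long the sequence is.

\subsection{General Distributions}\label{sec:general}

For lower bounds in the \emph{comparison model}, keys are indivisible and occupy one word each, but may be copied. An algorithm learns about the query only by comparing it with keys in the cache. A search for a stored key cannot end until that key has been in the cache.

\begin{theorem}\label{thm:opt}
Let $T$ queries be drawn independently from any distribution $p_1\ge p_2\ge\cdots$ on the stored keys. Let $M\ge B\ge\log n$ and $\Lambda=\sum_ip_i\,\varphi_M(i)$.
\begin{enumerate}
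\item[(a)] Every comparison-based online algorithm with cache size $M$ makes $\Omega(T\Lambda)$ expected transfers. This holds even if it is randomized, knows $p$, $M$ and $B$, uses unlimited space, and reorganizes for free between queries.
\item[(b)] With cache size $2CM$ and a perfect oracle, our dictionary makes $O(T\Lambda+M/B+\log n)$ expected transfers. An arbitrary oracle adds $O(n(1+\log_Bn))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is Corollary~\ref{cor:rank}. For (a), fix the random bits and the history before a query. Call a possible query \emph{found} once its own search has had the matching key in cache. Group the other possible queries by their order relations to all keys seen so far.

At the start, at most $M$ queries are found and there are at most $M+1$ groups. All queries in a group behave identically up to and including the next block read. That block finds at most $B$ of them and splits the rest into at most $B+1$ groups. By induction, fewer than $(M+1)(B+1)^d$ queries are found within $d$ reads.

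The query is independent of the history. So the probability that it needs more than $d$ reads is at least $\sum_{i\ge(M+1)(B+1)^d}p_i$. Summing over $d\ge0$, its expected cost is at least
\[
\sum_{i>M}p_i\Big(1+\Big\lfloor\log_{B+1}\frac{i}{M+1}\Big\rfloor\Big)=\Omega(\Lambda).\qedhere
\]
\end{proof}

\textbf{Zipfian Distributions:} Let $p_i\propto i^{-\alpha}$ on $n\ge2M$ keys. Evaluating the sum gives $\Lambda=\Theta(M^{1-\alpha})$ for fixed $\alpha>1$, and $\Lambda=\Theta\big(\frac{\log(n/M)}{\log n}(1+\log_B(n/M))\big)$ for $\alpha=1$. Both expressions change by only a constant factor when $M$ is divided by a constant. So on these distributions, under the assumptions of Theorem~\ref{thm:main}, our long-run cost is optimal up to a constant factor with no extra cache.

\subsection{Exact-Match Lookups}

Suppose that the keys are machine words and that a query asks only for the data stored with a given key. We give an unsuccessful lookup effective rank $n$.

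\begin{theorem}\label{thm:hash}
There is a randomized cache-oblivious dictionary of $O(n)$ words for lookups, insertions and deletions with the following property. For every fixed operation sequence, every $B\ge1$ and every $M\ge C(B+\log n)$, the expected number of transfers is
\[
O\big(\#\{t:\rho_t>M/C\}+M/B+\log\log n\big).
\]
\end{theorem}
\begin{proof}
Drop the fields $\nxt$, $\pi$ and $\tau$, and implement each table by universal hashing with chaining~\cite{cw}. A table takes $O(\kappa)$ words, and an operation takes $O(1)$ expected accesses. An unsuccessful lookup counts as class $L$ in the layers, and adds and removes a dummy item in the list. An update begins with a lookup. A deleted initial key stays in the list with a mark, which hides its copies in the layers. The list has $O(n)$ items, so Lemma~\ref{lem:all} still holds. Cache the memory prefix from the proof of Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:dom} with $g$ equal to the indicator of $\kappa>2^m$.
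\end{proof}

Apart from first touches and operations of rank $n$, the leading term is at most the number of misses of an LRU cache that holds $M/C$ individual items.

\section{Lower Bounds for Read-Only Structures}

Call a structure \emph{read-only} if it is built from the keys and a ranking, and its searches neither modify memory nor retain state. The learned treap is an example. The construction may depend on $B$. Let $F_s$ be the set of blocks that searches for the top $s$ keys read with positive probability. For an integer $K\ge2$, the structure is \emph{$K$-compact} if $|F_s|\le Ks/B$ for all $s\ge B$.

Compactness is necessary for a guarantee like Theorem~\ref{thm:opt}(b). Suppose that the queries are uniform on the top $s$ keys, so that $\Lambda=0$ for $M=s$. If $|F_s|>Ks/B$, then a window of some fixed length reads more than $Ks/B$ distinct blocks with positive probability. A cache of size $Ks$ then incurs a number of transfers linear in $T$.

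\begin{theorem}\label{thm:lower}
Consider a $K$-compact read-only structure on $n$ keys, and a search for a uniformly random stored key. Let the cache have size $M\ge B$, with any contents that are chosen before the query.
\begin{enumerate}
\item[(a)] In the comparison model, if the ranks are in uniformly random order, the expected number of transfers is at least $\frac12\lfloor\log_{80K}(n/M)\rfloor$.
\item[(b)] Let words and addresses have $w\ge3\log n$ bits, and let $B\ge400Kw$. Let the keys and their values be independent uniform words, and let the search be any deterministic procedure that returns the value of the key whenever the keys are distinct. Then the expected number of transfers is at least $\frac12\lfloor\log_{1000Kw}(n/M)\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R=80K$ in (a) and $R=1000Kw$ in (b). Put $s_i=MR^i$, and let $H_i$ be $F_{s_i}$ together with the cached blocks. The sets $F_{s_{i+1}}\setminus H_i$ are disjoint and uncached. It is therefore enough to show that, whenever $s_{i+1}\le n$, the search reads a block of $F_{s_{i+1}}\setminus H_i$ with probability at least $1/2$. Write $s=s_{i+1}$ and $H=H_i$, and note that $H$ has fewer than $2Ks_i$ words.

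(a) The keys stored in $H$ cut the other keys into at most $2Ks_i=s/40$ gaps. Suppose that the query $x$ lies in a gap that contains one of the top $s$ keys, say $y$. The search for $x$ must leave $H$. With the same random bits, the searches for $x$ and $y$ agree up to and including their first read outside $H$. That read is therefore in $F_s\setminus H$.

It remains to count the keys in the other gaps. Cut the sorted keys into runs of $u=\lceil4n/s\rceil\le5n/s$ keys, of which the last may be shorter. A full run contains none of the top $s$ keys with probability at most $(1-u/n)^s\le e^{-4}$. A gap without a top key consists of such runs and at most two further pieces of at most $u$ keys each. So the probability that $x$ is stored in $H$ or lies in such a gap is at most
\[
\frac1{40}+e^{-4}+\frac{2u}{n}\cdot\frac{s}{40}<\frac12 .
\]

(b) We use an Occam's razor argument~\cite{occam}. Let $\Gamma$ list the addresses and contents of the blocks in $H$, and the addresses of the blocks in $F_s$. The two lists take at most $4Kws_i=s/250$ bits and $Ksw/B\le s/400$ bits. Allowing for their lengths, $\Gamma$ has at most $2^{s/100}$ possible values. For each possible query word, $\Gamma$ determines which of three things happens:
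\begin{enumerate}
\item[(i)] the search stays in $H$ and returns an answer determined by $\Gamma$;
\item[(ii)] its first read outside $H$ is in $F_s$;
\item[(iii)] its first read outside $H$ is not in $F_s$.
\end{enumerate}

Fix one possible value of $\Gamma$ before drawing the keys and values. If more than a tenth of all words have type (iii), then the probability that none of the top $s$ keys has this type is at most $e^{-s/10}$. Otherwise, by Hoeffding's inequality, the probability that more than $n/5$ keys have this type is at most $e^{-n/50}$. Each key independently has type (i) with a correct answer with probability at most $2^{-w}$. So the probability that more than $n/5$ keys do so is also at most $e^{-n/50}$.

Take a union bound over $\Gamma$, using $n\ge s\ge10^6$. With probability at least $0.9$, none of these events occurs and the keys are distinct. For the actual $\Gamma$, no top key has type (iii) and all answers are correct. So at least $3n/5$ keys have type (ii), and the query has type (ii) with probability at least $0.9\cdot0.6>1/2$.
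\end{proof}

The theorem applies to every query of an independent sequence under LRU. By~\cite{st}, it extends to optimal replacement with the bounds halved and $M$ replaced by $2M$. For constant $K$, large $B$ and $n\ge MB$, part (a) exceeds the cost of our dictionary by a factor $\Omega(\log B)$. For constant $K$, $w=O(\log n)$ and $M\le n^{0.9}$, part (b) is $\Omega(\log n/\log\log n)$, compared with $O(1)$ in Theorem~\ref{thm:hash}.

Very little state is needed to avoid these bounds. With a perfect oracle and no updates, the layers of Section~\ref{sec:layers} suffice by themselves, and they write only to $O(\log n)$ counters.

Exact frequencies also suffice, with no writes at all. Let $t_j$ be the probability that a query has class at least $j$. Group the layers into runs with the same value of $\lfloor\log t_j\rfloor$, and make the last layer of each run permanently active. That layer is probed with probability $t_j$, where $j$ is the first layer of its run. The expected number of probes of layers numbered at least $m$ is then at most $2t_m(1+\frac12+\frac14+\cdots)=4t_m$, which can replace Lemma~\ref{lem:layers}. A treap uses rank oracles and frequency oracles in the same way. For read-only search in a memory hierarchy, frequency oracles are strictly stronger.

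\section{Conclusion}

We gave one ordered dictionary whose cost is optimal at every level of a memory hierarchy with $B\ge\log n$. Optimality holds in the comparison model, for long sequences of independent queries from any distribution, up to constant factors in cost and cache size. Good predictions remove nearly all of the start-up cost, and bad predictions cost at most one full search per key. No read-only structure built from ranks achieves the same.

Our bounds are amortized, and we have not optimized the constants or evaluated the structure experimentally. The assumption $B\ge\log n$ is needed for the term $(\log\kappa)/B$ in Lemma~\ref{lem:table}, and we do not know whether it can be removed. It is also open whether a factor $1+\varepsilon$ of extra cache is enough, and whether queries that report all keys in a range can be served with a similar guarantee.

\end{document}
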